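# A Tight Trade-off Between Size and Width for Convex Closures of Two-Variable Systems with One Long Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aspvall and Shiloach showed that a system of linear inequalities with two variables per inequality has a small *closure*: an equivalent system, built once, on which passing bounds between variables decides which assigned values extend to a solution. We show that one additional long inequality destroys this property. Our system has $O(n)$ variables and consists of $3n$ inequalities $x\ge y$ and one inequality with coefficients $\pm1$. The closure may be any convex set with auxiliary variables, fixed before the values are assigned. Bound passing may be replaced by unlimited local reasoning about $k$ variables at a time. For $4\le k\le n/\log_2 n$, the smallest such closure has $2^{\Theta(n/k)}$ variables. A convex formulation with $N\le 2^{cn/k}$ variables, where $c>0$ is a constant, already fails on integer values of size $O(n^2N^{2k})$, whatever its coefficients. These are bounds on local methods, not on linear programming.

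**Keywords:** linear inequalities, closure, bound propagation, local consistency, extended formulation, lower bound.

## 1 INTRODUCTION

This paper determines how large a closure must be once a two-variable system is given one further inequality. The first section states the question and the answer and compares them with earlier work. The second section sketches the proof, and the third defines the model.

### 1.1 Closures

Let LI(2) be the class of linear systems with at most two variables in each inequality. The algorithm of Aspvall and Shiloach [AS] guesses values, pushes them through the inequalities, and computes the loop residues of Shostak [S]. In this way it finds two bounds for each variable, and adding these to the system produces a closure. The closure is then reused. Each time a variable is given a value, bound propagation alone finds the exact ranges of the others.

The authors hoped that these ideas would extend to general systems. As an intermediate case they proposed a fixed number of inequalities with more than two variables. We show that a single such inequality is already too much if it may be long.

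Fix $h\in(0,1]$. Let $G=(V,E)$ be a simple cubic graph on $n$ vertices in which every set $A$ of at most $n/2$ vertices is left by at least $h|A|$ edges. For a suitable $h$, such graphs exist for all large even $n$ [B]. Our system $S_G$ is

$$x_e\ge y_v\quad(v\in e\in E),\qquad\qquad \sum_{e\in E}x_e-\sum_{v\in V}y_v\le z. \tag{1}$$

We allow $S_G$ to be replaced by any convex set in $N$ variables that projects onto its solution set. Some of the original variables are then given values. We ask that every contradiction be discoverable by reasoning about at most $k$ variables at a time, with no limit on the number of steps. We prove that this is impossible when $N^k\le2^{cn}$, where $c=h/10^5$ (Theorem 3). For $4\le k\le n/\log_2n$ it is possible with $N=2^{O(n/k)}$ (Theorem 4). Thus fixed $k$ requires exponentially many variables, and polynomially many variables require $k=\Omega(n/\log n)$. For LI(2), in contrast, $k=2$ suffices without any new variables.

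The obstacle lies in the method. Linear programming is polynomial [Kh], and LI(2) is strongly polynomial [M]. So is LI(2) with one arbitrary extra inequality, since one can optimize over an LI(2) system in strongly polynomial time [DKNOV]. Lower bounds on extension complexity [FMPTW] do not apply either, because (1) has linear size.

The closest earlier result is due to Bessiere, Katsirelos, Narodytska and Walsh [BKNW]. Over finite domains, they convert any decomposition on which unit propagation detects all contradictions into a monotone Boolean circuit. With the recent bound for matching [CGRSS], this gives size $2^{n^{1/3-o(1)}}$ for the all-different constraint. The conversion needs finite domains and finite convergence. Over the reals, propagation may converge only in the limit [BCLL], and a relation between even two variables can be arbitrarily complicated.

Two other lines of work treat parts of our question. Lower bounds for $(\min,+)$ circuits [JS, JuS] can be read as bounds on acyclic propagation of one-variable bounds with unit coefficients. Width lower bounds for linear equations over finite groups and for resolution [FV, BW] allow large $k$, but concern a given set of variables. We know of no published bound that allows both arbitrary auxiliary real variables and unlimited reasoning about several of them at once.

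### 1.2 Outline of the Proof

Match some vertices of $G$ to incident edges, and cancel each matched $x_e$ against its $y_v$ in the long inequality. This gives one of exponentially many consequences of (1). We choose the matching at random and assign values that violate its consequence by one unit.

An observer of a few variables can be shown a true solution in which the missing unit is taken from a single edge. Different observers need different edges. If $N^k\le2^{cn}$, expansion lets us choose the edges so that any two observers nearly agree on the variables they share. Their disagreement can be absorbed by moving the matched pairs, which have not been assigned. This is the subject of Chapter 3.

Near agreement is not enough, because a long derivation can accumulate small discrepancies, just as a loop does in [AS]. Chapter 2 shows that near agreement on sets of $3k$ variables can always be turned into exact agreement on sets of $k$ variables. The loss is a factor $12N^{2k}$, independent of all coefficients. Chapter 4 gives the matching construction.

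### 1.3 Model and Size Measure

For $D\subseteq[N]=\{1,\dots,N\}$, we identify $\mathbb R^D$ with the vectors of $\mathbb R^N$ supported in $D$. Projection onto these coordinates is written $|_D$.

A *formulation* of a system $S$ is a convex set $C\subseteq\mathbb R^N$ whose projection onto the variables of $S$ is the solution set of $S$. Its *size* is $N$; its constraints are not counted. An *assignment* $\rho$ gives values to some of the variables of $S$. It is *feasible* if it extends to a solution.

A *$k$-family* for $C$ and $\rho$ consists of nonempty compact sets $Q_D\subseteq C|_D$, one for each $|D|\le k$, such that

$$Q_D|_{D'}=Q_{D'}\quad(D'\subseteq D),\qquad Q_{\{j\}}=\{\rho_j\}\quad(j\text{ assigned}). \tag{2}$$

We call $C$ a *$k$-closure* of $S$ if every assignment that has a $k$-family is feasible, and we call $k$ the *width*.

A $k$-family is a winning strategy in the existential pebble game [KV], with two extra requirements: the sets are compact, and each local view comes from a point of $C$. Both make a lower bound stronger.

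The next lemma shows that a $k$-family withstands the operations of [AS] and their natural generalizations. An inequality in the variables $D$, $|D|\le k$, *holds in $Q$* if all points of $Q_D$ satisfy it. For a term $a_j\xi_j$, let $\min a_j\xi_j$ and $\max a_j\xi_j$ be taken over $Q_{\{j\}}$. An inequality $\sum_j a_j\xi_j\le b$ of any length is *stable* if

$$\max a_i\xi_i+\sum_{j\ne i}\min a_j\xi_j\le b\quad\text{for every }i.$$

This says that pushing bounds through the inequality improves none of them.

**Lemma 1.** *Let $Q$ be a $k$-family for $C$ and $\rho$.*

*(a) Every inequality in at most $k$ variables that is valid for $C$ holds in $Q$. If some inequalities hold in $Q$ and together involve at most $k$ variables, then their consequences hold in $Q$.*

*(b) Let $|D_0|=d<k$ and $s\in Q_{D_0}$. The sets $Q'_D=\{s'|_D: s'\in Q_{D\cup D_0},\ s'|_{D_0}=s\}$ form a $(k-d)$-family.*

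*(c) Every inequality that holds in $Q$ is stable. If $k\ge3$, so is every inequality valid for $C$ whose successive partial sums are variables of $C$.*

*Proof.* Parts (a) and (b) follow directly from the definition. For the first claim of (c), extend a point of $Q_{\{i\}}$ that maximizes $a_i\xi_i$ to the other variables of the inequality.

For the second claim, let $\sigma_j=\sigma_{j-1}+a_j\xi_j$ be the partial sums, with $\sigma_0=0$. The first claim gives

$$\begin{aligned}\min\sigma_j&\ge\min\sigma_{j-1}+\min a_j\xi_j &&(j<i),\\ \max\sigma_i&\ge\min\sigma_{i-1}+\max a_i\xi_i,\\ \max\sigma_j&\ge\max\sigma_{j-1}+\min a_j\xi_j &&(j>i).\end{aligned}$$

Add these and use the fact that the last partial sum is at most $b$. □

Suppose that a procedure starts from sufficiently large finite bounds. It may propagate bounds, eliminate variables within width $k$, and discard guesses for up to $k-3$ variables that propagation refutes. It may repeat these steps in any order and pass to limits. By Lemma 1 it never removes a point of a $k$-family, so it cannot refute $\rho$.

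Loop residues, and hence the deductions of [AS], need only width 3. Propagation through long inequalities is covered by adding their partial sums, at the cost of one variable per nonzero coefficient.

On the positive side we have the following version of known facts about LI(2). The averaging step in its proof is that of [HMNT].

**Theorem 1.** *Suppose that $D_0$ is a set of $d$ variables and that each inequality of $S$ has at most two variables outside $D_0$. Then the solution set of $S$ is a $(d+2)$-closure of $S$.*

*Proof.* Given a $(d+2)$-family, choose $s\in Q_{D_0}$ and form $Q'$ as in Lemma 1(b). After substituting $s$, every inequality has at most two variables, holds in $Q'$, and is stable. Averaging its stability conditions shows that it is satisfied when each variable is set to the midpoint of its range in $Q'$. This solution extends the assignment. □

## 2 FROM NEAR AGREEMENT TO EXACT AGREEMENT

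This chapter does not depend on the system (1). In the first section we bound the error that a derivation of any length can accumulate. In the second we use this bound to build sets that agree under projection.

Throughout the chapter, $\|\cdot\|$ is a seminorm on $\mathbb R^N$. For each $|D|\le3k$ we are given a linear function $\varphi_D$ on $\mathbb R^D$, and we assume that

$$|\varphi_D(\kappa)-\varphi_{D'}(\kappa)|\le\|\kappa\|\qquad(\kappa\in\mathbb R^{D\cap D'}). \tag{3}$$

For $\kappa$ with at most $3k$ nonzero entries, put $\varphi(\kappa)=\varphi_{\operatorname{supp}\kappa}(\kappa)$. Then $\varphi(a\kappa)=a\varphi(\kappa)$ for all real $a$, and $|\varphi-\varphi_D|\le\|\cdot\|$ on $\mathbb R^D$. Consequently

$$|\varphi(\kappa'-\kappa)-\varphi(\kappa')+\varphi(\kappa)|\le2(\|\kappa\|+\|\kappa'\|)\qquad(\kappa,\kappa'\in\mathbb R^D,\ |D|\le3k). \tag{4}$$

This is a local form of quasi-linearity in the sense of Kalton [Ka]. We put $m=N^k$, which bounds the number of nonempty subsets of $[N]$ with at most $k$ elements.

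### 2.1 Erasing Loops in a Derivation

A *derivation* is a finite rooted tree in which each node $\alpha$ carries a vector $\kappa_\alpha$ with at most $k$ nonzero entries. Each internal node also carries a nonempty set $D_\alpha$ of size at most $k$. The vectors of its children lie in $\mathbb R^{D_\alpha}$ and sum to $\kappa_\alpha$. One may think of the vectors as left-hand sides of inequalities that are being added.

Applying (4) at every node would give an error that grows with the tree. We instead attach a linear function to each internal node, and reuse an old function whenever a branch returns to a set that it still remembers. The bookkeeping is chronological loop erasure, as in [L].

**Algorithm 1 (The Stacks).** The input is a derivation whose root is internal. The algorithm gives each internal node $\alpha$ a stack $(D_1,\psi_1),\dots,(D_q,\psi_q)$. The sets $D_i$ are distinct, $D_q=D_\alpha$, and $\psi_i$ is a linear function on $\mathbb R^{D_i}$.

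**Step 1.** [Root.] Give the root the single entry $(D,\varphi_D)$, where $D$ is its set. Treat every other internal node $\beta$ after its parent, starting from a copy $(D_1,\psi_1),\dots,(D_q,\psi_q)$ of the parent's stack.

**Step 2.** [Old set.] If $D_\beta=D_i$ for some $i$, delete the entries after the $i$th. We say that $D_{i+1},\dots,D_q$ are *erased at $\beta$*.

**Step 3.** [New set.] Otherwise let $U=D_q\cup D_\beta$. Extend $\psi_q$ to a linear function $\psi$ on $\mathbb R^U$ with $|\psi-\varphi|\le(2q+2)\|\cdot\|$. Append $D_\beta$ together with the restriction of $\psi$ to $\mathbb R^{D_\beta}$. □

**Lemma 2.** *Step 3 can always be carried out. Every stack has at most $m$ entries. For $\kappa\in\mathbb R^{D_i}$ and $\kappa'\in\mathbb R^{D_{i+1}}$, it satisfies*

$$|\psi_i(\kappa)-\varphi(\kappa)|\le2i\|\kappa\|, \tag{5}$$

$$|\psi_{i+1}(\kappa')-\psi_i(\kappa)-\varphi(\kappa'-\kappa)|\le2m\|\kappa'-\kappa\|. \tag{6}$$

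*Proof.* The sets in a stack are distinct, so there are at most $m$ of them. The root stack satisfies the claims, and Step 2 preserves them.

In Step 3, (5) gives $|\psi_q-\varphi_U|\le(2q+1)\|\cdot\|$ on $\mathbb R^{D_q}$. By the Hahn–Banach theorem, $\psi_q-\varphi_U$ extends to $\mathbb R^U$ with the same bound. Adding $\varphi_U$ gives the required $\psi$, and hence (5) for the new entry. Since $\psi_{q+1}(\kappa')-\psi_q(\kappa)=\psi(\kappa'-\kappa)$ and $q+1\le m$, we also obtain (6). □

**Lemma 3.** *For every derivation with root vector $\kappa$,*

$$\Big|\varphi(\kappa)-\sum_{\ell\text{ leaf}}\varphi(\kappa_\ell)\Big|\le11m^2W,\qquad\text{where } W=\sum_{\ell\text{ leaf}}\|\kappa_\ell\|.$$

*Proof.* We may assume that the root is internal. Write $\psi^\alpha$ for the top function in the stack of $\alpha$, and $\beta^-$ for the parent of $\beta$. At each internal node, $\psi^\alpha(\kappa_\alpha)$ is the sum of the values of $\psi^\alpha$ on the children. Summing these identities gives

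$$\psi^{\rm root}(\kappa)-\sum_{\ell\text{ leaf}}\psi^{\ell^-}(\kappa_\ell)=\sum_\beta\big(\psi^{\beta^-}(\kappa_\beta)-\psi^\beta(\kappa_\beta)\big), \tag{7}$$

where $\beta$ runs over the internal nodes other than the root.

We first bound a single term on the right. The vector $\kappa_\beta$ is supported in $D_{\beta^-}\cap D_\beta$, so the term is zero if $\beta$ was treated by Step 3. Suppose that Step 2 shortened the stack from $q$ entries to $i$. Define

$$d_D(\kappa_\beta)=\min\{\|\kappa'-\kappa_\beta\|:\kappa'\in\mathbb R^D\}.$$

For $i\le l\le q$, choose $\kappa_l\in\mathbb R^{D_l}$ attaining $d_{D_l}(\kappa_\beta)$, with $\kappa_i=\kappa_q=\kappa_\beta$. Put $r_l=\kappa_l-\kappa_\beta$. Both $r_l$ and $r_{l+1}$ are supported in $D_l\cup D_{l+1}\cup D_\beta$, which has at most $3k$ elements. By (6) and (4),

$$|\psi_{l+1}(\kappa_{l+1})-\psi_l(\kappa_l)-\varphi(r_{l+1})+\varphi(r_l)|\le(2m+2)(\|r_l\|+\|r_{l+1}\|).$$

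We sum over $i\le l<q$. Since $r_i=r_q=0$, the values of $\varphi$ cancel, and

$$|\psi^{\beta^-}(\kappa_\beta)-\psi^\beta(\kappa_\beta)|\le(4m+4)\sum_{D\text{ erased at }\beta}d_D(\kappa_\beta). \tag{8}$$

Next we show that for each fixed $D$,

$$\sum_{\beta:\ D\text{ erased at }\beta}d_D(\kappa_\beta)\le W. \tag{9}$$

From such a node $\beta$, descend along all branches, stopping at leaves and at internal nodes whose set is $D$. Let $L(\beta)$ be the set of leaves reached. The other stopping nodes carry vectors in $\mathbb R^D$, so

$$d_D(\kappa_\beta)\le\sum_{\ell\in L(\beta)}\|\kappa_\ell\|.$$

The sets $L(\beta)$ are disjoint. This is clear for two nodes of which neither lies below the other. If $D$ is erased at $\beta$ and again at a descendant $\beta'$, then $D$ was appended at a node strictly between them. The descent from $\beta$ therefore stops before it reaches $\beta'$. This proves (9).

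By (8) and (9), the right side of (7) is at most $m(4m+4)W$ in absolute value. Replacing the functions on the left by $\varphi$ costs at most $\|\kappa\|\le W$ at the root and, by (5), at most $2mW$ at the leaves. Finally, $4m^2+6m+1\le11m^2$. □

### 2.2 Constructing Sets that Agree

**Theorem 2.** *Under assumption (3), there are nonempty compact convex sets $Q_D\subseteq\mathbb R^D$, $|D|\le k$, such that $Q_D|_{D'}=Q_{D'}$ whenever $D'\subseteq D$, and*

$$|\kappa\cdot s-\varphi_D(\kappa)|\le12N^{2k}\|\kappa\|\qquad(s\in Q_D,\ \kappa\in\mathbb R^D). \tag{10}$$

*Proof.* Let $R=11m^2$. For $\kappa$ with at most $k$ nonzero entries, define

$$P(\kappa)=\inf\sum_{\ell\text{ leaf}}\big(\varphi(\kappa_\ell)+R\|\kappa_\ell\|\big),$$

where the infimum is over all derivations with root vector $\kappa$. Lemma 3 and the one-node derivation give

$$\varphi(\kappa)\le P(\kappa)\le\varphi(\kappa)+R\|\kappa\|.$$

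Derivations can be scaled, and two derivations with root vectors in $\mathbb R^D$ can be joined under a new root. Hence $P$ is a finite sublinear function on each $\mathbb R^D$ with $|D|\le k$. Put

$$Q_D=\{s\in\mathbb R^D:\ \kappa\cdot s\le P(\kappa)\text{ for all }\kappa\in\mathbb R^D\}.$$

This set is compact and convex, and it projects into $Q_{D'}$. By the Hahn–Banach theorem, every point of $Q_{D'}$ extends to a point of $Q_D$. Taking $D'=\emptyset$ shows that $Q_D$ is nonempty.

The upper bound on $P$, applied to $\kappa$ and $-\kappa$, gives $|\kappa\cdot s-\varphi(\kappa)|\le R\|\kappa\|$. Since $R+1\le12m^2$, (10) follows. □

## 3 THE LOWER BOUND

We now fix a small formulation of $S_G$ and find an infeasible assignment that has a $k$-family. The first section chooses the assignment and supplies functions satisfying (3). The second applies Theorem 2.

Let $C\subseteq\mathbb R^N$ be a formulation of $S_G$, and suppose that

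$$N^k\le2^{cn},\qquad t\ge100nN^{2k},\qquad\text{where } c=h/10^5. \tag{11}$$

Note that $N\ge5n/2+1$, and that (11) forces $n\ge8$.

### 3.1 Choosing the Assignment

Let $\Pi=\{(v,e):v\in e\in E\}$, a set of $3n$ pairs. A *selection* is a set $\Lambda\subseteq\Pi$ of pairs whose vertices are distinct and pairwise nonadjacent. Write $A$ for the set of these vertices, and $M$ for the set of edges that occur in no pair of $\Lambda$. Each vertex of $A$ meets exactly two edges of $M$, and each edge has at most one end in $A$.

The selection defines the assignment

$$\rho_{\Lambda,t}:\qquad x_e=t\ \ (e\in M),\qquad y_v=0\ \ (v\notin A),\qquad z=t|M|-1. \tag{12}$$

It is infeasible, because (1) would give $z\ge t|M|+\sum_{(v,e)\in\Lambda}(x_e-y_v)\ge t|M|$.

We shall use only a few points of $C$. The solution set of (1) is a cone. It contains the following points, in which all unlisted coordinates are zero:

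- for each edge $e$, the point $\bar a_e$ with $x_e=1$ and $z=1$;
- for each vertex $v$, the point $\bar b_v$ with $y_v=1$, $x_e=1$ for the three edges at $v$, and $z=2$.

Put $T=5nt$. Choose points $o$, $o+Ta_e$ and $o+Tb_v$ of $C$ that project to $0$, $T\bar a_e$ and $T\bar b_v$. This defines vectors $a_e,b_v\in\mathbb R^N$. There are $5n/2$ of them, so by convexity

$$o+\sum_e\lambda_ea_e+\sum_v\mu_vb_v\in C\qquad\text{whenever all }\lambda_e,\mu_v\in[0,2t]. \tag{13}$$

For $v\in V$ and $(v,e)\in\Pi$, define

$$u_v=\sum_{f\ni v}a_f-b_v,\qquad g_{(v,e)}=a_e-u_v=b_v-\sum_{f\ni v,\ f\ne e}a_f. \tag{14}$$

On the variables of $S_G$, the vector $g_{(v,e)}$ has $x_e=y_v=1$ and is zero elsewhere. In particular, for $\pi\in\Lambda$ the vector $g_\pi$ vanishes on every variable assigned in (12).

The next lemma finds a selection whose vectors $g_\pi$ control almost all the others, on every small set of coordinates. The counting is of the kind used in sampling algorithms for linear programming [C]. We write

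$$|\kappa|_\Lambda=\sum_{\pi\in\Lambda}|\kappa\cdot g_\pi|.$$

**Lemma 4.** *There is a selection $\Lambda$ such that, for each $|D|\le3k$, fewer than $hn/2$ pairs $\pi\in\Pi$ fail to satisfy*

$$|\kappa\cdot g_\pi|\le|\kappa|_\Lambda\quad\text{for all }\kappa\in\mathbb R^D. \tag{15}$$

*Proof.* Let each vertex independently choose one of its three edges or nothing, each with probability $1/4$. Put $(v,e)$ in $\Lambda$ if $v$ chooses $e$ and all its neighbours choose nothing. The result is a selection, and it contains any given pair with probability $1/256$.

At most 10 vertices lie within distance two of a vertex. Hence any $X\subseteq\Pi$ contains at least $|X|/30$ pairs whose vertices are at mutual distance at least three. These pairs enter $\Lambda$ independently, so

$$\Pr[\Lambda\cap X=\emptyset]\le\exp(-|X|/7680).$$

For $D\subseteq[N]$ and $B\subseteq\Pi$, both of size at most $3k$, let

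$$X(D,B)=\Big\{\pi\in\Pi:\ |\kappa\cdot g_\pi|>\sum_{\pi'\in B}|\kappa\cdot g_{\pi'}|\text{ for some }\kappa\in\mathbb R^D\Big\}.$$

The number of these sets is at most $((N+1)(3n+1))^{3k}\le N^{9k}\le2^{9cn}$, which is less than $\exp(hn/15360)$. We can therefore fix a selection $\Lambda$ that meets every $X(D,B)$ of size at least $hn/2$.

Now let $D$ be given. Among the vectors $g_\pi|_D$ with $\pi\in\Lambda$, choose a basis of their span that has maximum volume. Let $B\subseteq\Lambda$ index it, so $|B|\le3k$. By Cramer's rule, each $g_\pi|_D$ with $\pi\in\Lambda$ is a combination of the basis with coefficients in $[-1,1]$. Thus $\Lambda$ misses $X(D,B)$, and so $|X(D,B)|<hn/2$. Every pair outside $X(D,B)$ satisfies (15). □

From now on $\Lambda$ is this selection.

**Lemma 5.** *There are edges $e(D)\in M$, one for each $|D|\le3k$, such that the variable $x_{e(D)}$ is not in $D$ and*

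$$|\kappa\cdot(a_{e(D)}-a_{e(D')})|\le4n|\kappa|_\Lambda\qquad(\kappa\in\mathbb R^{D\cap D'}). \tag{16}$$

*Proof.* Call an edge *good* for $D$ if both of its pairs satisfy (15). Fewer than $hn/2$ edges are not good. The graph of good edges has a component $H_D$ with more than $n/2$ vertices. Otherwise expansion, applied to every component, would give at least $hn/2$ edges between components.

Each edge outside $M$ has an end in $A$ that meets no other edge outside $M$. These edges therefore form stars with at most four vertices. Since $H_D$ has at least five vertices, it contains an edge of $M$, which we take as $e(D)$.

Suppose that $e\in M$ and that $x_e$ is in $D$. Let $\kappa$ be the unit vector of $x_e$. Then $|\kappa|_\Lambda=0$, while $\kappa\cdot g_{(v,e)}=1$ for $v\in e$. So $e$ is not good for $D$, and $e\ne e(D)$.

Finally, let $\kappa\in\mathbb R^D$. For a good edge $e$ with an end $v$, (14) and (15) give $|\kappa\cdot(a_e-u_v)|\le|\kappa|_\Lambda$. Following a path in $H_D$, we obtain

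$$|\kappa\cdot(a_{e(D)}-u_w)|\le2n|\kappa|_\Lambda$$

for every vertex $w$ of $H_D$. The components $H_D$ and $H_{D'}$ share a vertex, and (16) follows. □

### 3.2 Constructing the Family

**Theorem 3.** *Let $k\ge1$, and let $C$ be a formulation of $S_G$ of size $N\le2^{cn/k}$. For every $t\ge100nN^{2k}$ there is a selection $\Lambda$ such that the infeasible assignment $\rho_{\Lambda,t}$ has a $k$-family. In particular, $C$ is not a $k$-closure.*

*Proof.* By Lemma 5, assumption (3) holds for

$$\|\kappa\|=4n|\kappa|_\Lambda,\qquad\varphi_D(\kappa)=\kappa\cdot a_{e(D)}.$$

Let $Q_D$ be the sets given by Theorem 2, and put $\tau=48nN^{2k}$.

On $\mathbb R^D$, the function $\tau|\kappa|_\Lambda$ is the support function of the compact convex set $\{\sum_{\pi\in\Lambda}\tau_\pi g_\pi|_D:|\tau_\pi|\le\tau\}$. Hence (10) says that each $s\in Q_D$ can be written as

$$s=\Big(a_{e(D)}+\sum_{\pi\in\Lambda}\tau_\pi g_\pi\Big)\Big|_D,\qquad|\tau_\pi|\le\tau. \tag{17}$$

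For $e\in M$, let $\lambda_e=t/2$ if $e$ has an end in $A$, and let $\lambda_e=t$ otherwise. Define

$$p=o+\sum_{e\in M}\lambda_ea_e+\frac t2\sum_{v\in A}b_v.$$

This point has $x_e=t$ for $e\in M$ and $y_v=0$ for $v\notin A$. Exactly $2|A|$ edges of $M$ have an end in $A$, so its $z$-coordinate is $(t|M|-t|A|)+t|A|=t|M|$.

We claim that the sets $p|_D-Q_D$ form a $k$-family for $C$ and $\rho_{\Lambda,t}$. They are nonempty and compact, and they agree under projection. It remains to check that they lie in $C|_D$ and have the assigned values.

Take $s$ as in (17), and expand $p-a_{e(D)}-\sum_\pi\tau_\pi g_\pi$ by the last expression in (14). Apart from $o$, only vectors $a_e$ with $e\in M$ and $b_v$ with $v\in A$ occur. Each occurs in at most one $g_\pi$ with $\pi\in\Lambda$. Its coefficient therefore differs from its coefficient in $p$ by at most $\tau+1\le t/2$. All coefficients thus lie in $[0,2t]$, and the point belongs to $C$ by (13). Hence $p|_D-s\in C|_D$.

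Now let $D=\{j\}$, where $j$ is assigned. The vectors $g_\pi$ in (17) vanish at $j$, so $s$ is the $j$th coordinate of $a_{e(D)}$. This is $1$ if $j$ is $z$, and $0$ if $j$ is some $y_v$. It is also $0$ if $j$ is some $x_e$, because $e\ne e(D)$ by Lemma 5. Subtracting from $p$ gives exactly the values (12). □

## 4 THE SIZE OF A SMALLEST CLOSURE

In this chapter we show that the exponent $n/k$ in Theorem 3 has the right order. We then draw the consequences for bounded precision and for inequalities with three variables.

### 4.1 A Matching Construction

We use Egerváry's theorem [Sc, Chapter 17] in the following form. In a bipartite graph with real edge weights, the maximum weight of a matching equals the minimum total of nonnegative vertex numbers such that the numbers at the ends of each edge sum to at least its weight.

**Theorem 4.** *For every $d\ge1$, the system $S_G$ has a polyhedral $(d+3)$-closure of size at most $5n/2+1+d\,2^{\lceil5n/(2d)\rceil}$.*

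*Proof.* Divide $J=E\cup V$ into blocks $J_1,\dots,J_d$ of size at most $\lceil5n/(2d)\rceil$. For every $i$ and every $I\subseteq J_i$, add a variable defined by

$$w_{i,I}=\sum_{e\in I\cap E}x_e-\sum_{v\in I\cap V}y_v.$$

For $I\subseteq J$, let $w(I)=\sum_iw_{i,I\cap J_i}$, a sum of $d$ variables.

Let $Q$ be a $(d+3)$-family. Denote the least and greatest values of $x_e$, $y_v$ and $z$ in $Q$ by $l_e,r_e$, by $l_v,r_v$, and by $l_z,r_z$. It suffices to find a solution of (1) within these bounds.

Regard $\Pi$ as the edge set of a bipartite graph on $V\cup E$, and take any matching in it. The inequality $w(J)\le z$ holds in $Q$. We remove the elements of $J$ in steps, using the valid relations

$$w(I\setminus\{v,e\})\le w(I),\qquad w(I\setminus\{e\})=w(I)-x_e,\qquad w(I\setminus\{v\})=w(I)+y_v.$$

The first removes a matched pair. The others remove unmatched elements and are combined with $x_e\ge l_e$ and $y_v\le r_v$. Each step involves the $d$ variables of $w(I)$, the variable $z$, and at most two more, so Lemma 1(a) applies. Since $w(\emptyset)=0$, we arrive at

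$$\sum_{e\text{ unmatched}}l_e-\sum_{v\text{ unmatched}}r_v\le l_z. \tag{18}$$

Give the pair $(v,e)$ weight $r_v-l_e$, and take a matching of maximum weight $\omega$. By Egerváry's theorem there are numbers $\eta_e,\eta_v\ge0$ with total $\omega$ such that $l_e+\eta_e\ge r_v-\eta_v$ for every pair. Set

$$x_e=\min(r_e,\ l_e+\eta_e),\qquad y_v=\max(l_v,\ r_v-\eta_v),\qquad z=l_z.$$

These values lie within the bounds. For $v\in e$, stability gives $l_e\ge l_v$ and $r_e\ge r_v$. So each term of the minimum is at least each term of the maximum, and $x_e\ge y_v$. Also

$$\sum_ex_e-\sum_vy_v\le\sum_el_e-\sum_vr_v+\omega.$$

The right side is the left side of (18) for the chosen matching, so the long inequality is satisfied as well. □

### 4.2 Consequences

**Theorem 5.** *For $4\le k\le n/\log_2n$, the smallest $k$-closure of $S_G$ has size $2^{\Theta(n/k)}$, with constants depending only on $h$. The systems $S_G$ have $k$-closures of polynomial size if and only if $k=\Omega(n/\log n)$.*

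*Proof.* The lower bounds follow from Theorem 3. For the upper bound, take $d=k-3\ge k/4$ in Theorem 4. In the stated range $2^{n/k}\ge n$, so the polynomial factors are absorbed. For larger $k$, use the fact that a $k$-closure is also a $(k+1)$-closure. □

The running time in [AS] depends polynomially on the lengths of the numbers. One might therefore hope for a small closure that need only handle values of a given length. The explicit bound on $t$ rules this out.

**Theorem 6.** *Let $C$ be a formulation of $S_G$ of size $N$. Suppose that no infeasible assignment with integer values in $[0,U]$ has a $k$-family. Then*

$$N^k>\min\Big(2^{cn},\ \frac1n\sqrt{U/150}\Big).$$

*Proof.* Otherwise apply Theorem 3 with $t=100nN^{2k}$. The values in (12) are nonnegative integers no larger than $t|E|=150n^2N^{2k}\le U$. □

Thus values with $n$ bits already force $N=2^{\Omega(n/k)}$. For fixed $k$, a formulation of polynomial size fails on values with $O(\log n)$ bits.

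Finally, consider an LI(2) system with $j$ additional inequalities of three variables each. Choosing one variable from each of them in Theorem 1 shows that width $j+2$ suffices without new variables. On the other hand, partial sums split the long inequality of (1) into $j=\Theta(n)$ inequalities of three variables. Every $k$-closure of the resulting system is a $k$-closure of $S_G$. So for closures of polynomial size, the width needed in the worst case lies between $\Omega(j/\log j)$ and $j+2$.

## 5 CONCLUSIONS

The extension proposed in [AS] has two different answers. With a fixed number of additional inequalities of bounded length, fixed width still suffices. With one inequality of unbounded length, fixed width requires exponentially many variables. Size and width then trade off according to $k\log N=\Theta(n)$ throughout the range of Theorem 5.

The lower bound has two restrictions. The formulation is convex, so auxiliary integer variables are not covered. It is also chosen before the assignment, as the closure in [AS] is. Without the second restriction one could solve the instance first and record the answer.

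The relative violation in (12) decreases polynomially with $N^k$. We have not determined whether small formulations of fixed width can detect every violation above a fixed relative tolerance. A smaller loss in Theorem 2, even just for the functions of Chapter 3, would be a step towards showing that they cannot.
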